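# A Dual Multicast Bound for Index Coding With Coded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding, a sender meets the requests of $m$ users, each with side information on $n$ data packets, by broadcasting as few packets as possible. If the side information is uncoded and the field is large, two bounds hold for all linear requests. One is the largest number of packets missed by a user. The other is the largest number of users that miss a packet. Byrne and Calderini extended the first, the multicast bound, to coded side information. We ask what becomes of the second. Its analogue is a density $D$ of the null spaces of the users' side information, and the corresponding codes are the linear codes in which each user combines the broadcast packets in a way that does not depend on the requests. We prove that, for all side information over every finite field, their optimal length $\mu$ satisfies
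$$\sqrt D\le\sqrt\mu\le\sqrt D+4\sqrt{\ln(2mn)}.$$
When the side information is replicated over sufficiently many copies of the data, $\mu$ is the min-rank of almost every request. The exact analogue $\mu=\lceil D\rceil$ is false even over large fields: for each $r\ge2$, in every characteristic greater than $r^2+1$, there are instances with $D=2$ and min-rank greater than $r$. Finally, combining the two bounds determines the min-rank of a random request, for arbitrary side information, within a factor $4+o(1)$ whenever it is large compared with $\ln(2mn)$.

## I. Introduction

Index coding goes back to Birk and Kol [1]. A sender holds a list of packets, and each of several users already has some of them and wants another. By broadcasting linear combinations, the sender can serve many users at once. Bar-Yossef *et al.* [2] identified the optimal length of a scalar linear code as a min-rank.

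In *index coding with coded side information* (ICCSI) [3], [4], both the cached and the requested packets may be linear combinations of the data. Byrne and Calderini [5] treat this as a $q$-analogue of the classical problem, with subspaces in the place of sets, and extend several classical bounds to it. One of these is the partial clique, or *multicast*, bound: if no user misses more than $k$ dimensions and $q>m$, then $k$ transmissions suffice for all requests [5, Section III-C].

For uncoded side information this bound has a transpose. If no packet is missed by more than $\Delta$ users and $q\ge m$, then $\Delta$ transmissions suffice for all requests. For example, suppose that there is one packet for each pair of users, missed by those two users alone. The multicast bound is $m-1$. Instead, let the sender broadcast two packets $Y_1,Y_2$, and let User $i$ form $Y_1+\alpha_iY_2$, where the $\alpha_i$ are distinct. Each data packet has two coefficients in the broadcast. They can be chosen so that both users who miss that packet obtain it with the coefficient they asked for. The users correct all other coefficients from their caches.

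With coded side information one can no longer argue packet by packet. What is the $q$-analogue of this dual bound, and is it true? We have not found the question in the literature.

Several lines of work are close to it. The covering and partition multicast bounds are extended to ICCSI in [6]. A bound valid for all requests bounds the covering radius of a matrix code, for which general estimates are given in [7]. Linear requests have been studied for a particular uncoded placement [8], for three users [9], and for generic side information [10]. Over $\mathbb R$ and $\mathbb C$, the uncoded problem is low-rank matrix completion, where typical ranks are bounded by dimension counts and graph cores [11]. The case in which every user misses one dimension follows from Edmonds' matroid partition theorem [12]. Here the side information is arbitrary.

### A. Our Contribution

Let $\mathcal Y^{(i)}$ be the null space of the side information of User $i$. We replace $\Delta$ by
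$$D=\max_{W\ne0}\frac{\sum_i\dim(\mathcal Y^{(i)}\cap W)}{\dim W}.$$
Inequalities of this form define the subspace designs of Guruswami and Xing [13]. Any scheme of the kind just described has length at least $D$. Our main result, Theorem IV.7, is that length $(\sqrt D+4\sqrt{\ln(2mn)})^2$ is always attainable, even over $\mathbb F_2$. It may be read as an asymptotic form of Edmonds' theorem for subspaces of any dimension.

The condition $D\le N$ says that a certain space of linear maps has full noncommutative rank, while a code requires full commutative rank. The standard comparison of these ranks [14], [15] yields only length $O(D\ln(2mn))$. We need two further tools. The first is an inequality for the degrees of Plücker coordinates (Lemma IV.1). The second shows that random vectors over $\mathbb F_q$ can replace generic vectors with no first-order loss (Proposition IV.4).

In Section V we use Specht modules to show that an unbounded error term is necessary even over large fields, unlike in the uncoded case. In Section VI we combine the dual bound with multicast. All our lower bounds concern $\mathbb F_q$-linear codes in the sense of [5].

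## II. Preliminaries

We write $M_i$ and $M^j$ for the $i$th row and $j$th column of a matrix $M$, and $e_i$ for the standard basis vectors. The notation $U<V$ means that $U$ is a subspace of $V$. Throughout,
$$\ell=\ln(2mn).$$

The data is a matrix $X\in\mathbb F_q^{n\times t}$. User $i\in[m]$ knows $vX$ for every row vector $v$ in a proper subspace $\mathcal X^{(i)}$ of $\mathbb F_q^n$, and requests $R_iX$. Let $\mathcal X$ be the space of $m\times n$ matrices whose $i$th row lies in $\mathcal X^{(i)}$ for each $i$.

A linear code of length $N$ broadcasts $LX$, with $L\in\mathbb F_q^{N\times n}$. By [5, Section III], it serves all users if and only if $R\in\mathcal X+AL$ for some $A\in\mathbb F_q^{m\times N}$. The least such $N$ is the *min-rank* $\kappa(\mathcal X,R)$, the least rank in $R+\mathcal X$.

In [5] the sender may know only a subspace $\mathcal X^{(S)}$. That case reduces to ours on replacing $\mathbb F_q^n$ by $\mathcal X^{(S)}$ and $\mathcal X^{(i)}$ by $\mathcal X^{(i)}\cap\mathcal X^{(S)}$. We allow $R_i\in\mathcal X^{(i)}$; giving such a user a proper request cannot decrease $\kappa$.

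Let $\mathcal Y^{(i)}$ be the space of column vectors annihilated by $\mathcal X^{(i)}$, and put
$$\mathcal Y=\{M\in\mathbb F_q^{n\times m}:M^i\in\mathcal Y^{(i)}\text{ for all }i\}.$$
This is the annihilator of $\mathcal X$ under the pairing $\operatorname{tr}(RM)$. For a space $K$ of $n\times m$ matrices, a vector $a$ and a matrix $A$, we write
$$Ka=\{Ma:M\in K\},\qquad K(A)=\{M\in K:MA=0\}.$$

Let $\Omega$ be the algebraic closure of the rational function field in countably many variables over $\mathbb F_q$. We write $\Omega U$ for the $\Omega$-span of $U$. A vector or matrix over $\Omega$ is *generic* if its entries are algebraically independent over a finitely generated field over which all earlier data are defined. A *pencil* $F(x)=\sum_i x_iF_i$ of matrices attains its largest rank at any generic $x$.

We shall use the following fact twice. If a square matrix of functions, regular at a point, has corank $h$ there, then its determinant vanishes there to order at least $h$.

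The next two lemmas are standard. The argument for the first goes back to Flanders [14]; see also [15].

**Lemma II.1.** *Let $K<\Omega^{n\times m}$ and let $a\in\Omega^m$ be generic. Then every column of every $M\in K(a)$ lies in $Ka$.*

*Proof.* Choose $P_1,\dots,P_s\in K$ such that the $P_ja$ form a basis of $Ka$. Suppose that $M\in K(a)$ and $Me_i\notin Ka$. The vectors
$$P_1(a+ue_i),\ \dots,\ P_s(a+ue_i),\ Me_i$$
are independent for $u=0$, hence for some $u\ne0$. Since $M(a+ue_i)=uMe_i$, we get $\dim K(a+ue_i)>s$. This is impossible for generic $a$. ∎

**Lemma II.2.** *Let $F(x)$ be a pencil over $\Omega$ of generic rank $g$. If $a$ is uniform in $\mathbb F_q^m$, then $\mathbb E\operatorname{rank}F(a)\ge g/2$.*

*Proof.* By the multiplicity Schwartz–Zippel lemma [16], a non-zero polynomial of degree $g$ over $\Omega$ has average order of vanishing at most $g/q$ on $\mathbb F_q^m$. Apply this to a non-zero $g\times g$ minor of $F$, which vanishes at $a$ to order at least $g-\operatorname{rank}F(a)$. ∎

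## III. Universal Decoding and Density

### A. Necessary and Sufficient Conditions

**Definition III.1.** A matrix $A\in\mathbb F_q^{m\times N}$ is a *universal decoding matrix* for $\mathcal X$ if for every $R$ there is an $L$ with $R\in\mathcal X+AL$. We denote the least such $N$ by $\mu(\mathcal X)$.

With such a matrix, User $i$ always forms $A_i(LX)$ and then adds a packet computed from its cache. The sender finds $L$ by solving a linear system. Clearly $\kappa(\mathcal X,R)\le\mu(\mathcal X)\le m$.

We state the criterion in a form that also allows a multicast part $BX$.

**Lemma III.2.** *Let $A\in\mathbb F_q^{m\times N}$ and $B\in\mathbb F_q^{b\times n}$. Every $R$ lies in $\mathcal X+AL+HB$ for some $L$ and $H$ if and only if no non-zero $M\in\mathcal Y$ satisfies $MA=0$ and $BM=0$. In that case $\kappa(\mathcal X,R)\le N+b$ for all $R$. In particular, $A$ is universal if and only if $\mathcal Y(A)=0$.*

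*Proof.* The matrices $AL$ have annihilator $\{M:MA=0\}$, and the matrices $HB$ have annihilator $\{M:BM=0\}$. A sum of subspaces is the whole space exactly when their annihilators meet trivially. Finally, $AL+HB$ has rank at most $N+b$. ∎

**Definition III.3.** The *density* of subspaces $U_1,\dots,U_m$ of a finite-dimensional space is the maximum of $\sum_i\dim(U_i\cap W)/\dim W$ over its non-zero subspaces $W$. We write $D(\mathcal X)$ for the density of the $\mathcal Y^{(i)}$. It is at least $1$.

**Lemma III.4.** *We have $D(\mathcal X)\le\mu(\mathcal X)$.*

*Proof.* Let $A\in\mathbb F_q^{m\times N}$ be universal. Then $M\mapsto MA$ embeds $\bigoplus_i(\mathcal Y^{(i)}\cap W)$ in $W^N$. ∎

**Example III.5.** Let the side information be uncoded, so that each $\mathcal Y^{(i)}$ is a coordinate subspace. The non-zero vectors of $W$ have $\dim W$ distinct leading positions. Each is a leading position of $\mathcal Y^{(i)}\cap W$ for at most $\Delta$ users. Hence $D\le\Delta$, and a coordinate line gives equality.

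Each row of a matrix in $\mathcal Y$ has at most $\Delta$ non-zero entries. So for $q\ge m$, an $m\times\Delta$ Vandermonde matrix is universal, and $\mu=D$.

In the example of Section I we have $D=2$, and $A$ is universal exactly when its rows are pairwise independent. Thus $\mu>\log_qm$, while $\ell<3\ln m$. Over a fixed field, an additive term of order $\ell$ is therefore unavoidable.

**Example III.6.** Let each $\mathcal Y^{(i)}$ be a line $\langle y_i\rangle$. Edmonds' theorem [12] says that the $y_i$ can be partitioned into $N$ independent sets if every subspace $W$ contains at most $N\dim W$ of them. The incidence matrix of such a partition is universal, so $\mu=\lceil D\rceil$.

If the lines are distinct, each non-zero vector lies on at most one of them, yet $\mu\ge m/n$. So Definition III.3 cannot be restricted to $\dim W=1$.

### B. Replicated Side Information

Let $\mathcal X^{[s]}$ be the side information on $ns$ packets in which User $i$ holds the direct sum of $s$ copies of $\mathcal X^{(i)}$. It arises when packets have $s$ symbols and each user wants one linear combination of the individual symbols. For large $s$, universal decoding is optimal for almost all requests.

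**Proposition III.7.** *We have $D(\mathcal X^{[s]})=D(\mathcal X)$. Moreover, $\kappa(\mathcal X^{[s]},R)\le\mu(\mathcal X)$ for every $R$, with equality for all but a fraction at most $q^{m^2-s}$ of the matrices $R$.*

*Proof.* Let $W<V\oplus V'$, let $W_1=W\cap V$, and let $W_2$ be the projection of $W$ to $V'$. Then $\dim W=\dim W_1+\dim W_2$. For $U<V$ and $U'<V'$,
$$\dim((U\oplus U')\cap W)\le\dim(U\cap W_1)+\dim(U'\cap W_2).$$
Induction gives $D(\mathcal X^{[s]})\le D(\mathcal X)$, and a single copy gives equality.

A universal matrix for $\mathcal X$ is universal for $\mathcal X^{[s]}$, block by block. Now let $A$ have $\mu(\mathcal X)-1$ columns. Then $\mathcal X+\{AL\}$ is a proper subspace, so the corresponding subspace for $\mathcal X^{[s]}$ has codimension at least $s$. There are at most $q^{m^2}$ choices of $A$, and these subspaces contain every $R$ of min-rank less than $\mu(\mathcal X)$. ∎

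## IV. The Dual Multicast Bound

We first solve the problem for a generic matrix $A$, and then return to $\mathbb F_q$.

### A. Generic Decoding Matrices

Let $E<\Omega^{n\times m}$ and let $a^1,a^2,\dots\in\Omega^m$ be generic. Put
$$K_0=E,\qquad K_j=K_{j-1}(a^j),\qquad s_j=\dim K_{j-1}-\dim K_j=\dim K_{j-1}a^j.$$

The following inequality is the key step.

**Lemma IV.1.** *For every $r\ge1$,*
$$r\,s_{r+1}\le\sum_{i=1}^m\dim K_{r-1}e_i.$$

*Proof.* Let $c=\dim K_r$. If $c=0$ then $s_{r+1}=0$, so assume $c\ge1$. Let $\mathbb K$ be the algebraic closure of the field of definition of $E$. Regard the entries of $A=[a^1|\cdots|a^r]$ as indeterminates over $\mathbb K$.

The space $K_r=E(A)$ has a basis over $\mathbb K(A)$. Let $p(A)$ be the exterior product of such a basis, scaled so that its coordinates are polynomials with no common factor. Any polynomial vector proportional to $p$ is then a polynomial multiple of $p$. Let $\nu_i$ be the total degree of $p$ in the $i$th row of $A$.

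*Step I: symmetry.* For $G\in GL_r(\mathbb K)$ we have $E(AG)=E(A)$. Hence $p(AG)$ is a non-zero constant multiple of $p(A)$. Taking $G$ diagonal shows that $p$ is homogeneous in each column of $A$. Taking permutation matrices shows that its degrees in the columns have a common value $\theta$. Every monomial of $p$ thus has degree $r\theta$, so
$$r\theta\le\sum_i\nu_i.\tag{1}$$

We claim that $p$ has degree $\nu_i$ in the single variable $A_{ir}$. Let $P(A_i;A')\ne0$ be the part of degree $\nu_i$ in $A_i$ of some coordinate of $p$, where $A'$ denotes the other rows. Choose a non-zero $\gamma\in\mathbb K^r$ with $P(\gamma;A')\ne0$, and an invertible $G$ with last row $\gamma$. In that coordinate of $p(AG)$, the coefficient of $A_{ir}^{\nu_i}$ is $P(\gamma;A'G)\ne0$. This proves the claim.

*Step II: an upper bound on $\nu_i$.* Put $x=a^r$ and $\mathbb L=\mathbb K(a^1,\dots,a^{r-1})$. Choose a basis of $K_{r-1}$ over $\mathbb L$, and let $F_i$ be the matrix of $M\mapsto Me_i$ in this basis. Then $K_r$ is the kernel of $F(x)=\sum_ix_iF_i$, which has rank $s_r$.

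Choose $s_r$ independent rows of $F(x)$. By Cramer's rule, their maximal minors are, up to sign, the coordinates of a generator of $\bigwedge^cK_r$ in $\bigwedge^cK_{r-1}$. Each minor has degree at most $\operatorname{rank}F_i$ in $x_i$.

The coordinates of $p$ still have no common factor in $\mathbb L[x]$, which is a localization of $\mathbb K[A]$. So this generator is a multiple of $p$ by an element of $\mathbb L[x]$. By the claim in Step I,
$$\nu_i\le\operatorname{rank}F_i=\dim K_{r-1}e_i.\tag{2}$$

*Step III: a lower bound on $\theta$.* Put $y=a^{r+1}$, and write $p(x)$ for $p$ as a function of its last column. The space $K'=K_{r-1}(y)$ has dimension $c$, and $p(y)$ generates $\bigwedge^cK'$. Also $K_r\cap K'=K_{r+1}$.

A complement $J$ of $K_{r+1}$ in $K_r$ has dimension $s_{r+1}$ and meets $K'$ trivially. So there is a linear map $\pi:\Omega^{n\times m}\to\Omega^c$ that vanishes on $J$ and is bijective on $K'$. Define
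$$f(u)=(\textstyle\bigwedge^c\pi)\,p(x+uy)\in\Omega[u].$$
This polynomial has degree exactly $\theta$, with leading coefficient $(\bigwedge^c\pi)p(y)\ne0$.

Fix a non-zero coordinate $p_0$ of $p$. We can write $p=p_0\,v_1\wedge\dots\wedge v_c$, where the entries of the $v_j$ are polynomials divided by $p_0$. After $x+uy$ is substituted for $x$, the $v_j$ are regular at $u=0$, where they form a basis of $K_r$. Thus
$$f(u)=p_0\det[\pi v_1|\cdots|\pi v_c],$$
and the matrix has corank at least $s_{r+1}$ at $u=0$. Hence $u^{s_{r+1}}$ divides $f$, and
$$s_{r+1}\le\theta.\tag{3}$$

The lemma follows from (1)–(3). ∎

**Proposition IV.2.** *Let $U_1,\dots,U_m<\Omega^n$ have density at most $D$, where $D\ge1$. Let $E=\{M:M^i\in U_i\text{ for all }i\}$ and let $0<\varepsilon\le1$. Then $E(A)=0$ for a generic matrix $A$ with*
$$r=\lceil(1+\varepsilon)D\rceil+2\lfloor\log_{1+\varepsilon}n\rfloor\tag{4}$$
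*columns.*

*Proof.* Let $j\ge2$ and $W=K_{j-2}a^{j-1}$, so that $\dim W=s_{j-1}$. By Lemma II.1, $K_{j-1}e_i<U_i\cap W$ for every $i$. Lemma IV.1 now gives
$$j\,s_{j+1}\le D\,s_{j-1}.$$

Put $j_0=\lceil(1+\varepsilon)D\rceil\ge2$. Since $s_{j_0-1}\le n$, we obtain $s_{j_0-1+2h}\le n(1+\varepsilon)^{-h}$ for all $h\ge0$. Taking $h=\lfloor\log_{1+\varepsilon}n\rfloor+1$ gives $s_{r+1}=0$. Then $K_r=K_{r+1}$, and by Lemma II.1 all columns of its elements are zero. ∎

### B. From Generic Vectors to Vectors over $\mathbb F_q$

A direct use of Lemma II.2 would lose a constant factor. The next lemma shows that a random vector falls short of a generic one only when successive random vectors have decreasing effect.

**Lemma IV.3.** *Let $K<\Omega^{n\times m}$. Let $c_j$ be the expectation of $\dim K(A)$ for uniform $A\in\mathbb F_q^{m\times j}$, and let $c^*=\dim K(z)$ for generic $z\in\Omega^m$. Then*
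$$5c_1\le2c_0+2c_2+c^*.$$

*Proof.* Let $a,a'$ be independent and uniform in $\mathbb F_q^m$. If $M(a-a')=0$ then $Ma=Ma'$. So $Ka\cap Ka'$ contains the image of $K(a-a')$ under $M\mapsto Ma$. As $a$ and $a-a'$ are independent and uniform, this image has expected dimension $c_1-c_2$. Therefore
$$\mathbb E\dim\bigl((Ka+Ka')/Ka\bigr)\le(c_0-c_1)-(c_1-c_2).$$

For fixed $a$, consider the pencil of maps $K\to\Omega^n/Ka$ given by $M\mapsto Mx$. Its generic rank is at least $c_0-c^*-\dim Ka$. By Lemma II.2, the left-hand side above is at least $(c_1-c^*)/2$. Rearranging gives the result. ∎

**Proposition IV.4.** *Let $K<\Omega^{n\times m}$, and suppose that $K(Z)=0$ for a generic $m\times r$ matrix $Z$. Let $0<\varepsilon\le1$ and*
$$N\ge(1+\varepsilon)r+5\ell/\varepsilon.\tag{5}$$
*Then $K(A)=0$ with probability at least $1/2$ for uniform $A\in\mathbb F_q^{m\times N}$.*

*Proof.* Let $c(j,\tau)$ be the expectation of $\dim K(A)$ when $A$ has $j$ independent uniform columns over $\mathbb F_q$ and $\tau$ generic columns. Then $0\le c(j,\tau)\le mn$ and $c(j,r)=0$. Conditioning on $j-1$ uniform columns and applying Lemma IV.3, we get, for $j\ge1$,
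$$5c(j,\tau)\le2c(j-1,\tau)+2c(j+1,\tau)+c(j-1,\tau+1).\tag{6}$$

Put $\eta=\varepsilon/5$, $x=1-\eta$ and $y=1-\eta-2\eta^2$. Since $5x=2+2x^2+y$, the function
$$\psi(j,\tau)=mn\,x^jy^{\tau-r}$$
satisfies (6) with equality.

We show that $c\le\psi$ for $\tau\le r$, by downward induction on $\tau$. This is clear for $\tau=r$. For $\tau<r$, put $h(j)=c(j,\tau)-\psi(j,\tau)$. Then $h$ is bounded, $h(0)\le0$, and the induction hypothesis gives
$$5h(j)\le2h(j-1)+2h(j+1)\qquad(j\ge1).$$
A positive supremum $S$ of $h$ would satisfy $5S\le4S$. Hence $h\le0$.

Using $-\ln(1-v)\le v+v^2$ for $0\le v\le1/2$, we have $-\ln y\le\eta+4\eta^2\le\eta(1+\varepsilon)$. Therefore
$$c(N,0)\le mn\,e^{-\eta(N-(1+\varepsilon)r)}\le mn\,e^{-\ell}=\tfrac12.$$
The result follows from Markov's inequality. ∎

**Corollary IV.5.** *Let $D\ge1$ and $N=\lfloor(\sqrt D+4\sqrt\ell)^2\rfloor$. Then (5) holds for $\varepsilon=\min\{1,2\sqrt{\ell/D}\}$ and $r$ as in (4). Consequently, if $E$ is as in Proposition IV.2, then $E(A)=0$ for at least half of the matrices $A\in\mathbb F_q^{m\times N}$.*

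*Proof.* Since $\ln(1+\varepsilon)\ge\varepsilon\ln2$ and $\ln n\le\ell-\ln2$, we have $r\le(1+\varepsilon)D+3\ell/\varepsilon-1$. Hence
$$(1+\varepsilon)r+5\ell/\varepsilon+1\le(1+\varepsilon)^2D+8\ell/\varepsilon+3\ell.$$
If $D\ge4\ell$, the right-hand side equals $D+8\sqrt{D\ell}+7\ell$. Otherwise it equals $4D+11\ell\le D+6\sqrt{D\ell}+11\ell$. In both cases it is at most $(\sqrt D+4\sqrt\ell)^2$. ∎

### C. The Optimal Length of Universal Decoding

It remains to compare densities over $\Omega$ and over $\mathbb F_q$. We use the standard Frobenius closure of a subspace. The last assertion of the lemma is needed in Section VI.

**Lemma IV.6.** *Let the subspaces $U_i<\Omega\mathcal Y^{(i)}$ have density $D'>0$ in $\Omega^n$. Then there are $\mathbb F_q$-subspaces $W\ne0$ and $P_i<\mathcal Y^{(i)}\cap W$ such that $\sum_i\dim P_i\ge D'\dim W$. Moreover, $\Omega P_i\cap U_i\ne0$ whenever $P_i\ne0$.*

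*Proof.* Let $\phi$ raise each coordinate to the $q$th power. It preserves dimensions and fixes each $\Omega\mathcal Y^{(i)}$. A $\phi$-invariant subspace is defined over $\mathbb F_q$, since its reduced echelon basis is fixed by $\phi$.

Let $W_0$ attain the density $D'$, and put
$$P_{i,0}=U_i\cap W_0,\qquad W_j=W_0+\phi W_{j-1},\qquad P_{i,j}=P_{i,0}+\phi P_{i,j-1}.$$
We claim that $\sum_i\dim P_{i,j}\ge D'\dim W_j$. Indeed, $P_{i,0}\cap\phi P_{i,j-1}$ lies in $U_i\cap W_0\cap\phi W_{j-1}$. So, by induction,
$$\sum_i\dim P_{i,j}\ge D'\bigl(\dim W_0+\dim W_{j-1}-\dim(W_0\cap\phi W_{j-1})\bigr)=D'\dim W_j.$$
These increasing sequences stabilize at $\phi$-invariant spaces $\Omega W$ and $\Omega P_i$. If $P_i\ne0$ then $P_{i,0}\ne0$, which gives the last assertion. ∎

**Theorem IV.7 (Dual multicast bound).** *Let $\mathcal X$ be any side information for $m$ users and $n$ packets over any finite field, and let $D=D(\mathcal X)$. Then*
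$$D\le\mu(\mathcal X)\le\left(\sqrt D+4\sqrt{\ln(2mn)}\right)^2.$$
*If $N$ is the integer part of the upper bound, then a uniform matrix in $\mathbb F_q^{m\times N}$ is universal with probability at least $1/2$. In particular, $\kappa(\mathcal X,R)\le N$ for every $R$.*

*Proof.* The lower bound is Lemma III.4. By Lemma IV.6, the spaces $\Omega\mathcal Y^{(i)}$ have density at most $D$. Now apply Corollary IV.5 and Lemma III.2. ∎

Thus $\mu=(1+o(1))D$ whenever $D/\ell\to\infty$, uniformly in $q$. By Proposition III.7, the same holds for the min-rank of almost every request once the side information is sufficiently replicated.

**Remark IV.8.** The result depends on $\mathcal Y$ being a direct sum of column spaces. It fails for a general matrix space $E$ in which the elements with all columns in $W$ form a space of dimension at most $D\dim W$.

To see this, let $m=k^2$, and let $S_j$ be the space of forms of degree $j$ in $x_1,\dots,x_m$. Then $\dim S_{k+1}=k\dim S_k$. Let $E$ consist of the matrices $(\lambda(x_i\omega))_{\omega,i}$, where $\lambda\in S_{k+1}^*$ and $\omega$ runs over the monomials of degree $k$.

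For $G<S_k$ we have $\dim S_1G\ge k\dim G$. Indeed, let each leading monomial $\omega$ of $G$ give to $x_i\omega$ a weight equal to the exponent of $x_i$ in $x_i\omega$. Each $\omega$ gives $m+k$ in total, and each monomial receives at most $k+1$. Taking $G=W^\perp$ shows that the condition holds with $D=k$. Also $\ell=O(k\ln k)$.

However, fewer than $m$ linear forms have a common non-trivial zero. Taking $\lambda$ to be evaluation at that zero shows that $E(A)\ne0$ whenever $A$ has fewer than $k^2$ columns.

## V. An Obstruction Over Large Fields

Examples III.5 and III.6 suggest that $\mu=\lceil D\rceil$ once the field is large enough. This is false.

**Theorem V.1.** *Let $r\ge2$ and $m=r^2+1$, and let $\mathbb F_q$ have characteristic greater than $m$. There is side information $\mathcal X$ for $m$ users and $n\le(r+1)^m$ packets with $D(\mathcal X)=2$ and $\mu(\mathcal X)>r$. Hence there are ICCSI instances over $\mathbb F_q$ of density $2$ and min-rank greater than $r$.*

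*Proof.* For $i\in[m]$, take a row $(a_i,z_i)$ of $r+1$ indeterminates, where $a_i$ has length $r$. For a partition of $[m]$ into a set $C_0$ of size $r+1$ and sets $C_1,\dots,C_{r-1}$ of size $r$, form
$$\det\bigl((a_i,z_i):i\in C_0\bigr)\prod_{j=1}^{r-1}\det(a_i:i\in C_j).$$
These are the polytabloids of shape $(r^r,1)$. Their span $V$ is the corresponding Specht module of the symmetric group $\mathfrak S_m$. In characteristic greater than $m$, Specht modules are irreducible and their dimensions are given by the hook length formula [17]. Identify $V$ with $\mathbb F_q^n$. By multilinearity, $n\le(r+1)^m$.

Each $f\in V$ has the form $f=\sum_iz_if_i(a)$. Define
$$\mathcal X^{(i)}=\{f\in V:f_i=0\}.$$
The image of $f\mapsto f_i$ is spanned by the products of $r$ determinants of order $r$ whose index sets partition $[m]\setminus\{i\}$. This is the Specht module of shape $(r^r)$. Its dimension $k$ equals $\dim\mathcal Y^{(i)}$.

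The first column of the shape $(r^r)$ has hook lengths $r,\dots,2r-1$. Adding a box below it increases each of these by one and changes no other hook length. Therefore
$$\frac nk=m\prod_{h=r}^{2r-1}\frac h{h+1}=\frac m2.$$

The function $W\mapsto\sum_i\dim(\mathcal Y^{(i)}\cap W)-D(\mathcal X)\dim W$ is supermodular and non-positive. So the sum of two of its zeros is a zero, and it has a largest zero $W\ne0$. The group $\mathfrak S_m$ permutes the $\mathcal Y^{(i)}$, so $W$ is invariant. By irreducibility $W$ is the whole space, and $D(\mathcal X)=mk/n=2$.

Let $A$ be the matrix with rows $a_i$, and let $M^i$ be the functional $f\mapsto f_i(a)$. This defines a non-zero element $M$ of $\mathcal Y\otimes\mathbb F_q(A)$. Substituting any column of $A$ for $(z_i)$ makes the first determinant vanish, so $MA=0$. Thus $M\mapsto MA$ is not injective for indeterminate $A$, and hence not for any $A\in\mathbb F_q^{m\times r}$. By Lemma III.2, $\mu(\mathcal X)>r$. The last assertion follows from Proposition III.7. ∎

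## VI. Combining the Two Bounds

Without replication, the min-rank may be far smaller than $D$, for instance when many users each miss few dimensions. Multicast deals with such users. The appropriate parameter is
$$\sigma(\mathcal X)=\max_{\emptyset\ne T\subseteq[m],\ W\ne0}\frac{\sum_{i\in T}\dim(\mathcal Y^{(i)}\cap W)}{|T|+\dim W}\ \ge\ \frac12.$$
It comes from the usual dimension count (cf. [11, Proposition 2.5]), applied to every set of users and every subspace. We show that this count is nearly sufficient.

**Theorem VI.1.** *Let $\mathcal X$ be any side information over $\mathbb F_q$, and let $\sigma=\sigma(\mathcal X)$. For every $R$,*
$$\kappa(\mathcal X,R)\le4\bigl(\sqrt\sigma+3\sqrt\ell\bigr)^2.$$
*For uniform $R\in\mathbb F_q^{m\times n}$, we have $\kappa(\mathcal X,R)>\sigma-1$ with probability at least $1-q^{-4\sigma}$.*

*Proof.* Let $T$ and $W$ attain $\sigma$, and put $v=|T|+\dim W$. The restrictions of the $R_i$ to $\mathcal Y^{(i)}\cap W$, for $i\in T$, take $q^{\sigma v}$ equally likely values. They are unchanged when an element of $\mathcal X$ is added to $R$.

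If $\kappa(\mathcal X,R)\le h$, these restrictions are determined by a $|T|\times\dim W$ matrix of rank at most $h$. There are at most $q^{hv}$ such matrices. So $\kappa\le\sigma-1$ has probability at most $q^{-v}$. Since $\sigma v\le|T|\dim W\le v^2/4$, we have $v\ge4\sigma$. This proves the second assertion.

For the first, let $b=\lceil2\sigma\rceil$, let $B\in\Omega^{b\times n}$ be generic, and put $U_i=\Omega\mathcal Y^{(i)}\cap\ker B$. We claim that the density $D'$ of the $U_i$ is at most $2\sigma$.

Assume $D'>0$, and take $W$ and $P_i$ from Lemma IV.6. Put $T=\{i:P_i\ne0\}$ and $S=\sum_i\dim P_i$. The matrix $B$ is injective on $\Omega P$ for every $\mathbb F_q$-subspace $P$ of dimension at most $b$. Hence $\dim P_i>b$ for $i\in T$, and so $\sigma|T|\le S/2$. Now
$$S\le\sigma(|T|+\dim W)\le S/2+\sigma\dim W.$$
Thus $D'\dim W\le S\le2\sigma\dim W$, as claimed.

Let $N=\lfloor(\sqrt{2\sigma}+4\sqrt\ell)^2\rfloor$. By Corollary IV.5 with $D=2\sigma$, there is an $A\in\mathbb F_q^{m\times N}$ such that no non-zero $M\in\Omega\mathcal Y(A)$ satisfies $BM=0$.

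The space $\Omega\mathcal Y(A)$ is defined over $\mathbb F_q$, so $B$ is still generic for it. Also $b$ is at most the number $r$ in (4), so (5) holds with $b$ in place of $r$. Proposition IV.4, applied to the transposed space, gives $B'\in\mathbb F_q^{N\times n}$ such that no non-zero $M\in\mathcal Y(A)$ satisfies $B'M=0$. By Lemma III.2,
$$\kappa(\mathcal X,R)\le2N\le4\bigl(\sqrt\sigma+3\sqrt\ell\bigr)^2.\qquad∎$$

## VII. Conclusions

The dual multicast bound extends to coded side information, with the density $D$ in place of the number of users that miss a packet. The extension is sharp to first order over every finite field when $D$ is large compared with $\ell$. Unlike the multicast bound, it does not become exact when the field is enlarged.

We have not determined the second-order term. For bounded density over a fixed field, its worst-case order is $\ell$, by Example III.5. Over large fields, Theorem V.1 gives only a lower bound of order $\sqrt{\ell/\ln\ell}$. We also do not know the best constant in Theorem VI.1.
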